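# VARIANCE INFLATION OF THE ORACLE ESTIMATOR IN JOINT QUANTILE REGRESSION WITH MANY LEVELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Methods that fuse regression coefficients across neighboring quantile levels are judged against an oracle, which minimizes the sum of the check losses under the true pattern of zeros and equalities. We ask whether this oracle is as accurate as a separate fit at each level, and find that it can be polynomially worse. With $K$ levels and Hessian eigenvalues within a factor $\kappa$ of one another, the worst-case asymptotic variance of a coefficient has exact order $K^{\alpha(\kappa)}$, while that of the separate fits is bounded. The exponent is explicit, is positive for every $\kappa>1$, and tends to one. Every exponent below one occurs with just four covariates and a common error density at all levels. There are models in which no weighting of the levels removes the loss. It follows that the published rate for post-selection joint quantile regression is not valid in general. We give a corrected rate, and an averaging estimator that attains the published one.

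*Key words and phrases:* Composite quantile regression, interquantile shrinkage, Muckenhoupt weight, oracle property, post-selection estimation.

## 1. Introduction

When quantile regression is fitted at several levels, a coefficient is often zero or constant over a range of them. Using this structure is expected to improve accuracy. Composite quantile regression (Koenker (1984); Zou and Yuan (2008)) ties the slopes at all levels. Jiang, Wang and Bondell (2013) and Jiang, Bondell and Wang (2014) let a fused penalty decide which neighboring coefficients to tie, and prove oracle properties for a fixed number of levels. Kohns and Szendrei (2025) give a recent Bayesian treatment of shrinkage across levels.

Park, He and Zhou (2017), henceforth PHZ, allow the number $K$ of levels to grow. They also allow each covariate to enter, change and leave at levels of its own. After recovering this pattern with a Dantzig-type program, they refit by minimizing the summed check loss under the selected restrictions. Their Theorem 4 asserts the oracle rate $(d_0/n)^{1/2}$ for the refit, where $d_0$ is the number of free parameters. Their Theorem 5 gives a sandwich formula for its variance.

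These results compare a method with the oracle, and leave open how good the oracle is. Our question is the following. *If every restriction imposed is true, how much worse can the joint fit be than separate fits on the true supports?*

Some loss is to be expected. Henmi and Eguchi (2004) and Xu, Reid and Xu (2024) show that knowing a nuisance parameter can increase the variance of an estimator based on estimating equations or a composite likelihood. Dimitriadis, Fissler and Ziegel (2020) show that M-estimators for several quantiles can miss the efficiency bound. These are the closest results known to us, and they concern a fixed number of levels or parameters. In our setting, with $K$ fixed and well-conditioned Hessians, the loss is at most a constant factor.

We show that the loss compounds as $K$ grows, even when the conditioning stays fixed, and we determine its worst-case order up to constants. For example, if the Hessian eigenvalues lie within a factor $5+2\sqrt6\approx 9.9$ of one another, the worst variance is of order $\sqrt K$.

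To first order, the joint fit is a least squares projection of the separate fits onto a space of vector-valued step functions. The problem is therefore related to the stability of $L_2$ projections in the maximum norm (Crouzeix and Thomée (1987); Shadrin (2001)). Our upper bound borrows the idea of power-weighted test functions from the regularity theory of elliptic systems (Koshelev (1995)). The matching example is self-similar, in the spirit of De Giorgi (1968).

Section 2 defines the estimator, and Section 3 gives the exact worst-case order. Section 4 treats models with a common error density, and weighted losses. Section 5 revisits the post-selection rate, and Section 6 concludes. All proofs are in the Supplementary Materials that follow.

## 2. Model and Method

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)$, and let $f(\cdot\mid x)$ be the conditional density of $y$. For levels $0<\tau_1<\dots<\tau_K<1$, assume that
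$$\mathbb P\{y\le x^T\beta(\tau_k)\mid x\}=\tau_k\quad(k=1,\dots,K).\tag{2.1}$$
Let $T^{(k)}$ be the support of $\beta(\tau_k)$. The estimators below do not use covariates outside $\cup_kT^{(k)}$. We discard those and let $q$ be the number that remain.

A *block* is a pair $(j,I)$, where $I$ is a maximal interval of consecutive indices $k$ on which $\beta_j(\tau_k)$ is constant and non-zero. Let $G$ be the space of arrays $[\beta^{(1)},\dots,\beta^{(K)}]\in\mathbb R^{q\times K}$ that are constant on each block and zero off the blocks. This is the space in (6.1) of PHZ when selection is correct. Its dimension $d_0$ is the number of blocks. For $\mathcal B\in G$, the vector $T(\mathcal B)\in\mathbb R^{d_0}$ lists the block values. The true array is $\mathcal B^o$.

The *oracle joint estimator* is any
$$\hat{\mathcal B}=[\hat\beta^{(1)},\dots,\hat\beta^{(K)}]\in\arg\min_{\mathcal B\in G}\sum_{k=1}^K\omega_k\sum_{i=1}^n\rho_{\tau_k}(y_i-x_i^T\beta^{(k)}),\tag{2.2}$$
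where $\rho_\tau(t)=t(\tau-1\{t\le0\})$. As in PHZ, we take $\omega_k=1$, except in Proposition 1 and Theorem 3, which allow other positive weights. The *separate fit* $\tilde\beta^{(k)}$ is the ordinary $\tau_k$-th regression quantile on the covariates in $T^{(k)}$.

Put
$$f_k(x)=f(x^T\beta(\tau_k)\mid x),\qquad \Sigma=\mathbb E\,xx^T,\qquad J_k=\mathbb E\,f_k(x)xx^T.$$
Suppose that each $J_k$ is positive definite. For a level $m$ and a unit vector $e$, let $g=[g_1,\dots,g_K]$ be the unique element of $G$ such that
$$\sum_k\omega_k\,\varphi_k^TJ_kg_k=e^T\varphi_m\quad\text{for all }\varphi\in G.\tag{2.3}$$
The influence function of $e^T\hat\beta^{(m)}$ is
$$\psi(x,y)=\sum_k\omega_k\,x^Tg_k\big(\tau_k-1\{y\le x^T\beta(\tau_k)\}\big),$$
and its variance is
$$V(m,e)=\sum_{k,l}\omega_k\omega_l(\tau_k\wedge\tau_l-\tau_k\tau_l)\,g_k^T\Sigma g_l.\tag{2.4}$$
This is the population version of the sandwich variance in Theorem 5 of PHZ.

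### 2.1. Notations

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $e_j$ is the $j$th coordinate vector. For a sequence $w$ and a finite set $I$, we write $\langle w\rangle_I=|I|^{-1}\sum_{k\in I}w_k$. Positive constants $c$ and $C$ may change between appearances, and never depend on $n$ or $K$. We write $a\asymp b$ if $cb\le a\le Cb$.

## 3. Theoretical Properties

**Condition 1.** [On the Hessians] For some $\lambda>0$ and a fixed $\kappa>1$, all eigenvalues of $J_1,\dots,J_K$ lie in $[\lambda,\kappa\lambda]$.

**Condition 2.** [On the design and the density] The density $f(\cdot\mid x)$ is differentiable. The quantities $\|x\|_\infty$, $\|\Sigma\|$, $1/\lambda$, $f$, $|f'|$, $\omega_k$ and $1/\omega_k$ are bounded by a constant $M$ that does not depend on $n$.

**Condition 3.** [On the sample size] $K^2q^3+Kq^7(\log n)^2=o(n)$.

If $\underline f\le f_k(x)\le\overline f$, Condition 1 holds with $\kappa$ equal to $\overline f/\underline f$ times the condition number of $\Sigma$. Conditions 2 and 3 serve only to connect (2.4) with the estimator.

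**Proposition 1.** *Under Conditions 1–3 there is $r_n=o_p(1)$ such that, simultaneously for all $m$ and $e$,*
$$\Big|\sqrt n\,e^T\{\hat\beta^{(m)}-\beta(\tau_m)\}-\frac1{\sqrt n}\sum_{i=1}^n\psi(x_i,y_i)\Big|\le r_n\sum_k\|g_k\|.$$

In particular, $V(m,e)$ is the asymptotic variance in any fixed model of this kind. The corresponding variance of the separate fit is at most $\|\Sigma\|/(4\lambda^2)$, whatever the value of $K$.

### 3.1. Main results

For $0\le a<1$, let
$$Q(a)=\frac1{1-a^2}\max_{0\le t\le1}\frac{(1+t^{1+a})(1+t^{1-a})}{(1+t)^2}.\tag{3.1}$$
This is the $A_2$ constant (Muckenhoupt (1972)) of the weight $|t|^a$ on the line. The numerator equals $1+t^2+2t\cosh(a\log t)$, so $Q$ increases continuously from $1$ to $\infty$. Define $\alpha(\kappa)\in(0,1)$ by
$$Q\big(1-\alpha(\kappa)\big)=\Big(\frac{\kappa+1}{\kappa-1}\Big)^2.\tag{3.2}$$

**Theorem 1.** *For each $\kappa>1$ there are constants $c,C>0$, depending only on $\kappa$, with the following properties.*

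(a) *Under Condition 1, for every pattern of blocks, every level $m$ and every unit vector $e$,*
$$\sum_k\|g_k\|\le C\lambda^{-1}K^{\alpha(\kappa)/2}\quad\text{and}\quad V(m,e)\le C\|\Sigma\|\lambda^{-2}K^{\alpha(\kappa)}.$$

(b) *For any $K\ge5$ levels in $[1/4,3/4]$, there is a model with $\Sigma$ equal to the identity and $1/\kappa\le f_k\le\kappa$, satisfying Condition 1 with $\lambda=2/(\kappa+1)$, in which some coefficient at level $m=\lceil K/2\rceil$ has*
$$V(m,e_j)\ge cK^{\alpha(\kappa)}.$$

(c) *If $m=1$ in (a) and (b), both statements hold with $\alpha(\kappa)$ replaced by the smaller exponent*
$$\alpha_0(\kappa)=\frac{(\sqrt\kappa-1)^2}{\kappa+1}.$$

Thus no value $\kappa>1$ is small enough to keep the variance bounded, and $\alpha(\kappa)\to1$ as $\kappa\to\infty$. Since $Q(1/2)=3/2$, we have $\alpha(5+2\sqrt6)=1/2$. The coefficient in (b) forms a block of length one. Its variance is inflated entirely by correct restrictions on other coefficients.

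**Remark 1.** The linearized error of the joint fit is the projection onto $G$ of the linearized error of the separate fits, in the inner product $\sum_k\varphi_k^TJ_k\varphi'_k$. Its squared error summed over all levels is therefore at most $\kappa$ times that of the separate fits. A comparison that averages over levels cannot reveal the growth in Theorem 1.

**Remark 2.** Each model in (b) satisfies Condition 2, but with an $M$ that depends on $K$. The models of the next section satisfy it uniformly in $K$.

## 4. Theoretical Properties (continued)

One might attribute Theorem 1 to heteroscedasticity or to a large number of covariates. Neither is needed. Call a family of models *homogeneous* if the following hold:

- the levels are equally spaced from $1/4$ to $3/4$;
- $f_k(x)=1$ for all $k$ and $x$;
- Conditions 1 and 2 hold, for unit weights, with constants that do not depend on $K$.

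In such a family $J_k=\Sigma$ for every $k$.

**Theorem 2.** *Let $0<\gamma<1$. There is a homogeneous family, indexed by $K=(4^{N+1}-1)/3$ for $N\ge1$, that has an intercept and four covariates with a fixed joint law, and in which one coefficient has*
$$V:=V(1,e_j)\asymp K^\gamma.$$
*If $K=K_n=o(\sqrt n)$, then $\sqrt{n/V}\,\{\hat\beta_j^{(1)}-\beta_j(\tau_1)\}\to^d N(0,1)$.*

When $K_n\to\infty$, the oracle estimator of this coefficient is therefore not $\sqrt n$-consistent. An ordinary quantile regression with five parameters estimates it at rate $n^{-1/2}$.

The model is as follows. Let $u_0,u_1,\xi_0,\xi_1$ be independent random signs. The covariates are $u_0$, $u_1$ and
$$z_0=2u_0+u_1+\sigma\xi_0,\qquad z_1=2u_1+u_0+\sigma\xi_1,\tag{4.1}$$
where $\sigma>0$ depends on $\gamma$. Cut $\{1,\dots,K\}$ into consecutive segments $D_0,\dots,D_N$ with $|D_i|=4^i$, and put $D_{-1}=D_{N+1}=\emptyset$. The intercept changes at every level. The other blocks are
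$$(u_{i\bmod2},\,D_{i-1}\cup D_i)\quad(0\le i\le N+1),\qquad (z_{i\bmod 2},\,D_i)\quad(0\le i\le N).\tag{4.2}$$

To see the mechanism, suppose that $\sigma$ is small. Then the levels in $D_i$ mainly determine the value of the $i$th $u$-block minus twice that of the next one. An error inherited from a longer segment is nearly doubled as it passes to a shorter one. This happens about $\log_4K$ times.

Choosing the weights $\omega_k$ well is the usual way to improve a composite fit (Koenker (1984); Zhao and Xiao (2014)). It does not suffice here, even if the weights are chosen with full knowledge of the model.

**Theorem 3.** *Let $0<\gamma<1$. There is a homogeneous family, with $K$ ranging over the powers of a fixed integer and $d_0=O(K\log K)$, such that*
$$\inf_{\omega_1,\dots,\omega_K>0}\ \max_{m,j}\ V(m,e_j)\ge cK^\gamma.$$

Since $f_k\equiv1$, weighting the observations by their conditional densities makes no difference either.

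## 5. Post-Selection Joint Quantile Regression

When selection is correct, the post-selection estimator of PHZ is $\hat{\mathcal B}$. We compare it with the estimator $\bar{\mathcal B}\in G$ whose value on the block $(j,I)$ is $|I|^{-1}\sum_{k\in I}\tilde\beta^{(k)}_j$.

**Theorem 4.** (a) *Under Conditions 1–3,*
$$\|T(\hat{\mathcal B})-T(\mathcal B^o)\|=O_p\bigg(\sqrt{\frac{d_0K^{\alpha(\kappa)}}n}\bigg),\qquad \|T(\bar{\mathcal B})-T(\mathcal B^o)\|=O_p\bigg(\sqrt{\frac{d_0}n}\bigg).$$

(b) *For each $\gamma\in(0,1)$ there is a sequence of homogeneous models, satisfying Condition 3 and with $d_0\to\infty$, such that with probability tending to one*
$$\|T(\hat{\mathcal B})-T(\mathcal B^o)\|\ \ge\ \|\hat\beta^{(1)}-\beta(\tau_1)\|\ \ge\ \sqrt{\frac{d_0^{1+\gamma}}n}.\tag{5.1}$$
*The same holds along a sequence of fixed designs that satisfies the hypotheses of Theorem 4 of PHZ with uniform constants.*

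The rate $(d_0/n)^{1/2}$ is therefore false in the generality stated by PHZ. The middle term of (5.1) shows that the failure already occurs among the coefficients at the first level. Table 1 of PHZ gives a formula for $d_0$ that differs from $\dim G$. It is smaller in our example, so the conclusion holds under either definition. The example does not contradict their selection result or their sandwich formula.

Consecutive vectors $\beta(\tau_k)$ must differ, so $K\le2d_0+1$. Part (a) then gives the rate $d_0/\sqrt n$ for every $\kappa$. Part (b) shows that no smaller power of $d_0$ is valid for every $\kappa$.

The averaged estimator obeys the same zero and equality restrictions as the joint fit. It keeps the stability of the selected models and needs no density estimate.

## 6. Conclusion

Matching the oracle is not by itself a guarantee of accuracy in joint quantile regression. With many levels, minimizing the summed check loss under correct restrictions can inflate a variance by a factor of order $K^{\alpha(\kappa)}$, and the variance never exceeds this order. Averaging the separate fits within blocks avoids the inflation for every coefficient.

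These are worst-case results, and they do not show that the loss is large in an application with a few levels. For homogeneous families, the exponent at a given $\kappa$ is at most $\alpha(\kappa)$ and tends to one with $\kappa$. We have not determined its exact value.

## Supplementary Materials

### S1. Two lemmas

**Lemma 1.** *For any positive weights,*
$$(1-\tau_K)\,\lambda_{\min}(\Sigma)\Big\|\sum_k\tau_k\omega_kg_k\Big\|^2\le V(m,e)\le\frac{\|\Sigma\|}4\Big(\sum_k\omega_k\|g_k\|\Big)^2.$$

*Proof.* The upper bound is Minkowski's inequality applied to $\psi$. By (2.1), $x^T\beta(\tau_k)$ increases in $k$ almost surely. The event $\{y>x^T\beta(\tau_K)\}$ has probability $1-\tau_K$ given $x$, and on it $\psi=x^T\sum_k\tau_k\omega_kg_k$. This gives the lower bound. ∎

**Lemma 2.** *Let $x=(1,\tilde x^T)^T\in\mathbb R^q$ satisfy $\|x\|_\infty\le M$, and let $K\ge2$ levels be equally spaced from $1/4$ to $3/4$. Prescribe disjoint intervals of levels for each coordinate of $\tilde x$. Then there is a model (2.1) with the following properties.*

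- *Its blocks are the prescribed ones, together with $K$ singletons for the intercept.*
- *$f_k\equiv1$, and $f$ and $|f'|$ are bounded by absolute constants.*
- *All non-zero coefficients, and all non-zero differences between adjacent levels, are at least $c/(MqK^2)$ in absolute value.*

*Proof.* Let $h$ be the spacing. Fix a smooth distribution function $F_0$ with compactly supported density and $F_0(t)=t$ on $[1/8,7/8]$. Fix a smooth $\chi$ supported in $[-1/4,1/4]$ and equal to one on $[-1/8,1/8]$.

Let $c_1$ be a small absolute constant. Give each prescribed block the value $c_1h^2/(2Mq)$ or twice that, so that adjacent blocks of the same covariate differ. If $b_k$ is the resulting slope vector at level $k$, then $|\tilde x^Tb_k|\le c_1h^2$. Put
$$F(t\mid x)=F_0(t)-\sum_k\tilde x^Tb_k\,\chi\Big(\frac{t-\tau_k}h\Big).$$
The summands have disjoint supports in $[1/8,7/8]$. Their first derivatives are $O(c_1h)$ and their second derivatives are $O(c_1)$. Hence $F(\cdot\mid x)$ is a distribution function with the stated bounds.

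For $|t-\tau_k|\le h/8$ we have $F(t\mid x)=t-\tilde x^Tb_k$. The $\tau_k$-th quantile is therefore $\tau_k+\tilde x^Tb_k$, and the density there is one. ∎

### S2. Proof of Proposition 1

Let $S_k=n^{-1}\sum_ix_i(\tau_k-1\{y_i\le x_i^T\beta(\tau_k)\})$, so that $\mathbb E\|S_k\|^2\le Cq/n$. Fix $L\ge1$ and put $D=L(Kq/n)^{1/2}$. Write any subgradient of $b\mapsto n^{-1}\sum_i\rho_{\tau_k}(y_i-x_i^Tb)$ at $b=\beta(\tau_k)+\delta_k$ as
$$s_k=-S_k+J_k\delta_k+R_k.$$
Let $R^*$ be the supremum of $\|R_k\|$ over all $k$, all $\|\delta_k\|\le D$ and all subgradients. It has three sources.

1. *Zero residuals.* Almost surely, no $b$ gives more than $q$ zero residuals. Indeed, any $q+1$ of the $x_i$ are linearly dependent, and the $y_i$ have conditional densities. These observations contribute at most $Cq^{3/2}/n$.

2. *Taylor remainder.* The remainder of the expected score has norm at most $C\,\mathbb E\{\|x\|(x^T\delta_k)^2\}\le C\sqrt qD^2$.

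3. *Fluctuation.* Fix $j$, and consider the functions $x_j(1\{y\le x^Tb\}-1\{y\le x^Tb'\})$ with $\|b-b'\|\le D$. They are bounded by $M$ and have second moments at most $CD$. By the VC property of half-spaces, their uniform $L_2$ covering numbers are at most $(C/\epsilon)^{Cq}$.

For the third source we use Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014). It concerns a class bounded by $M$, with second moments at most $\sigma^2\le M^2$ and uniform covering numbers at most $(A/\epsilon)^v$ at radius $\epsilon M$, where $A\ge3$ and $v\ge1$. The expected supremum of the centered sample means is then at most $C\{\sigma(v\Lambda/n)^{1/2}+Mv\Lambda/n\}$, with $\Lambda=\log(AM/\sigma)$. Summing over $j$ and using Condition 3, we obtain
$$R^*=O_p\Big(\sqrt qD^2+q^{3/2}\sqrt{\frac{D\log n}n}+\frac{q^2\log n}n\Big)=o_p(n^{-1/2}).$$

For $\delta\in G$ with $\sum_k\|\delta_k\|^2=D^2$,
$$\sum_k\omega_k\delta_k^Ts_k\ge M^{-2}D^2-MD\Big(\sum_k\|S_k\|^2\Big)^{1/2}-MD\sqrt K\,R^*.$$
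The right side is positive with probability at least $1-C/L^2-o(1)$. On that event, convexity implies that $\hat\delta=\hat{\mathcal B}-\mathcal B^o$ satisfies $\|\hat\delta_k\|\le D$ for all $k$.

At $\hat{\mathcal B}$ there are subgradients with $\sum_k\omega_k\varphi_k^Ts_k=0$ for all $\varphi\in G$. Take $\varphi=g$ here and $\varphi=\hat\delta$ in (2.3). This gives
$$e^T\hat\delta_m=\sum_k\omega_kg_k^T(S_k-R_k).$$
The claim holds on the event with $r_n=M\sqrt nR^*$, and $L$ is arbitrary. The proof used only that $G$ is a linear space containing $\mathcal B^o$. ∎

### S3. Proof of Theorem 1: upper bounds

Put $\vartheta=(\kappa-1)/(\kappa+1)$ and $P=\vartheta^{-2}$. After dividing the $J_k$ by $\lambda(\kappa+1)/2$, we may assume that $J_k=\mathrm{Id}+E_k$ with $\|E_k\|\le\vartheta$.

For part (a), let $a=1-\alpha(\kappa)$ and $\Delta_k=[k-m-\frac12,k-m+\frac12]$. For part (c), let $a=1-\alpha_0(\kappa)$, so that $1/(1-a^2)=P$, and let $\Delta_k=[k-1,k]$.

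*Step 1. A discrete power weight.* Consider the product of the means of $|s|^a$ and $|s|^{-a}$ over a real interval. By reflection and scaling, we may take the interval to be $[-t,1]$ with $0\le t\le1$, or $[t,1]$ with $0\le t<1$. In the first case the product is at most $Q(a)$, by (3.1). In the second it equals
$$\frac{(1-t^{1+a})(1-t^{1-a})}{(1-a^2)(1-t)^2}\le\frac1{1-a^2}\le Q(a),$$
because $t^{1+a}+t^{1-a}\ge2t$. In both (a) and (c), the product is thus at most $P$ on every union of consecutive cells $\Delta_k$.

Let $W_k=\int_{\Delta_k}|s|^ads$. Jensen's inequality gives $1/W_k<\int_{\Delta_k}|s|^{-a}ds$. Let $\eta>0$ be the gap in this inequality at $k=m$. It depends only on $\kappa$. For every interval $I$ of levels,
$$\langle W\rangle_I\,\big\langle 1/W+\eta1_{\{m\}}\big\rangle_I\le P.\tag{S.1}$$

*Step 2. Truncation.* Fix an integer $r\ge1$, and put $R=r^a$ and $F=\{k:|k-m|\ge r-1\}$. Define
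$$w_k=\frac{W_kR}{W_k+R},\qquad v_k=\frac1{w_k}+\eta1\{k=m\},\qquad\varepsilon=\frac{P-1}{289P}.$$
We claim that every interval $I$ satisfies
$$\langle w+\varepsilon R1_F\rangle_I\,\langle v\rangle_I\le P.\tag{S.2}$$

Let $X=\langle W\rangle_I$. Concavity gives $\langle w\rangle_I\le XR/(X+R)$, and (S.1) gives $\langle v\rangle_I\le P/X+1/R$. Hence
$$\langle w\rangle_I\langle v\rangle_I\le P-(P-1)\frac X{X+R}.$$
This proves (S.2) when $I$ misses $F$.

If $I$ meets $F$, the largest value of $|s|$ on $\cup_{k\in I}\Delta_k$ is at least $r/2$. On at least a quarter of this real interval, $|s|$ is at least half of its largest value. Thus $X\ge\frac14(r/4)^a\ge R/16$. It follows that $X/(X+R)\ge1/17$ and
$$\varepsilon R\langle v\rangle_I\le\varepsilon(16P+1)\le(P-1)/17,$$
which proves (S.2).

*Step 3. A test function.* Let $g$ have value $c_b$ on the block $b=(j,I_b)$. Let $\varphi\in G$ have value $c_b/(\vartheta\langle v\rangle_{I_b})$ on that block, and put
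$$S=\sum_k\varphi_k^Tg_k=\sum_b\frac{|I_b|c_b^2}{\vartheta\langle v\rangle_{I_b}}.$$
Summing block by block, and using (S.2) for the inequality, we obtain
$$\sum_kv_k\|\varphi_k\|^2=\frac S\vartheta,\qquad\sum_kw_k\|g_k\|^2+\varepsilon R\sum_{k\in F}\|g_k\|^2\le\frac S\vartheta.$$
Equation (2.3) now gives
$$\begin{aligned}S&=e^T\varphi_m-\sum_k\varphi_k^TE_kg_k\\
&\le\frac1{2\vartheta\eta}+\frac{\vartheta\eta}2\|\varphi_m\|^2+\frac\vartheta2\sum_k\Big(\frac{\|\varphi_k\|^2}{w_k}+w_k\|g_k\|^2\Big)\\
&\le\frac1{2\vartheta\eta}+S-\frac{\vartheta\varepsilon R}2\sum_{k\in F}\|g_k\|^2.\end{aligned}$$
Therefore
$$\sum_{|k-m|\ge r-1}\|g_k\|^2\le\frac{r^{-a}}{\varepsilon\vartheta^2\eta}.$$

Each shell $r-1\le|k-m|<2r-1$ contains at most $2r$ levels. Apply the Cauchy–Schwarz inequality on the shells with $r=1,2,4,\dots$ and $r\le K$. This yields
$$\sum_k\|g_k\|\le C\sum_rr^{(1-a)/2}\le CK^{(1-a)/2}.$$
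Lemma 1 gives the bound on $V$. ∎

### S4. Proof of Theorem 1: lower bounds

Keep $a$ and $\vartheta$ as in S3. In Steps 1–3, renumber the levels so that level $m$ has index $0$. For part (b), let $N=\lfloor(K-1)/2\rfloor$ and let $t$ attain the maximum in (3.1). For part (c), let $N=K-1$ and $t=0$, and use only the sign $+$ below. In both cases $N\ge2$ and
$$\frac{(1-a^2)(1+t)^2}{(1+t^{1+a})(1+t^{1-a})}=\vartheta^2.\tag{S.3}$$

*Step 1. The blocks.* For real $\ell\in[1,N]$, let $I(\ell,\pm)=\pm(\mathbb Z\cap[-t\ell,\ell])$. Define $c_I\ge0$ by
$$c_I^2=\sum_\pm\int_1^N1\{I(\ell,\pm)=I\}\,\ell^{-2-a}d\ell.$$
Introduce one covariate for each $I$ with $c_I>0$, with $I$ as its only block. Add one more covariate, with coordinate vector $e$, whose only block is $\{0\}$. Add an intercept that changes at every level.

Let $v_k=|k|^{-a}$ for $k\ne0$, let $v_0=4/(1-a)$, and put
$$\mu=\frac{1+t^{1-a}}{(1-a)(1+t)}\le\frac2{1-a}.$$
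For real $z\ge0$ we have $\sum_{1\le k\le z}k^{-a}\ge(z^{1-a}-1)/(1-a)$. Hence, for $I=I(\ell,\pm)$,
$$\sum_{k\in I}v_k\ge\frac2{1-a}+\mu(1+t)\ell^{1-a}\ge\mu\ell^{-a}\{1+(1+t)\ell\}\ge\mu\ell^{-a}|I|.\tag{S.4}$$

Let $p_k$ and $h_k$ be the vectors whose coordinates for covariate $I$ are
$$(p_k)_I=c_I1\{k\in I\},\qquad(h_k)_I=c_I\frac{v_k}{\langle v\rangle_I}1\{k\in I\},$$
and whose other coordinates are zero. By construction,
$$\sum_{k\in I}(p_k-h_k)_I=0\quad\text{for every }I.\tag{S.5}$$

*Step 2. The bound $\|h_k\|\le\vartheta\|p_k\|$ for $k\neq0$.* If $p_k=0$, then $h_k=0$. Otherwise define a measure on $[1,\infty)$ by
$$\pi_k(d\ell)=(1\{\ell\ge|k|\}+1\{t\ell\ge|k|\})\,\ell^{-2-a}d\ell.$$
Then $\|p_k\|^2=\pi_k([1,N])$, and (S.4) gives $\|h_k\|^2\le\mu^{-2}|k|^{-2a}\int_1^N\ell^{2a}d\pi_k$. Since $\ell^{2a}$ is increasing, its $\pi_k$-mean over $[1,N]$ is at most its mean over $[1,\infty)$. Also,
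$$\int_1^\infty d\pi_k=\frac{1+t^{1+a}}{1+a}|k|^{-1-a},\qquad\int_1^\infty\ell^{2a}d\pi_k=\frac{1+t^{1-a}}{1-a}|k|^{a-1}.$$
By (S.3),
$$\frac{\|h_k\|^2}{\|p_k\|^2}\le\frac{(1+a)(1+t^{1-a})}{\mu^2(1-a)(1+t^{1+a})}=\vartheta^2.$$

At $k=0$, (S.4) gives $\|h_0\|^2\le2v_0^2\mu^{-2}\int_1^\infty\ell^{a-2}d\ell\le C$. Since $v_0=\max_kv_k$, we also have $0<\|p_0\|\le\|h_0\|$.

*Step 3. The Hessians.* Let $k\ne0$. If $p_k=0$, put $E_k=0$. Otherwise choose a plane that contains $p_k$ and $h_k$ and is orthogonal to the intercept coordinate. Take the reflection of this plane that sends $p_k/\|p_k\|$ to $-h_k/\|h_k\|$. Let $E_k$ be this reflection multiplied by $\|h_k\|/\|p_k\|$, and extended by zero on the orthogonal complement. Then $E_kp_k=-h_k$.

With $\bar h=h_0/\|h_0\|$, let $E_0=-\vartheta(\bar he^T+e\bar h^T)$. Every $E_k$ now has the form
$$E_k=\vartheta_k(a_ka_k^T-b_kb_k^T),\qquad0\le\vartheta_k\le\vartheta,\tag{S.6}$$
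where $a_k$ and $b_k$ are orthonormal and orthogonal to the intercept coordinate. The eigenvalues of $J_k=\mathrm{Id}+E_k$ lie in $[1-\vartheta,1+\vartheta]=[\lambda,\kappa\lambda]$, with $\lambda=2/(\kappa+1)$.

Define $g^*\in G$ by $g_k^*=p_k$ for $k\ne0$ and $g_0^*=p_0+\vartheta^{-1}\|h_0\|e$. Then
$$J_kg_k^*=p_k-h_k+\zeta e\,1\{k=0\},\qquad\zeta=\vartheta^{-1}\|h_0\|-\vartheta\bar h^Tp_0\in(0,C].$$
By (S.5), $g=g^*/\zeta$ solves (2.3). Note that $|I(\ell,\pm)|\ge\ell$. When $\Sigma=\mathrm{Id}$, Lemma 1 therefore gives
$$V\ge\frac1{64\zeta^2}\sum_Ic_I^2|I|^2\ge c\int_1^N\ell^{-a}d\ell\ge cK^{1-a}.$$

*Step 4. A model with these Hessians.* Return to the indices $1,\dots,K$. Let $x=(1,\tilde x^T)^T$, with $\tilde x$ uniform on the sphere of radius $\sqrt{q-1}$ in $\mathbb R^{q-1}$. Then $\Sigma=\mathrm{Id}$.

The polar angle $\phi_k$ of $(a_k^Tx,b_k^Tx)$ is uniform. It is independent of the radius in that plane and of the component of $x$ orthogonal to the plane. Put
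$$f_k(x)=\frac{1-\vartheta_k^2}{1-2\vartheta_k\cos2\phi_k+\vartheta_k^2}=1+2\sum_{l\ge1}\vartheta_k^l\cos2l\phi_k\in[1/\kappa,\kappa].$$
The squared radius in the plane has mean two. The Fourier series and (S.6) then give $\mathbb Ef_k(x)xx^T=\mathrm{Id}+E_k$.

Let $\epsilon>0$ be small. Give $\beta(\tau_k)$ the intercept $\tau_k$, and give the other blocks a positive value so small that $|x^T\beta(\tau_k)-\tau_k|\le\epsilon$. Put $\tau_0=0$, $\tau_{K+1}=1$ and $f_0=f_{K+1}=0$. Let $\chi$ be a smooth symmetric density supported in $[-1,1]$ with $\chi(0)=1$. Let $\chi_k$ be a smooth density supported in the middle third of $(\tau_k,\tau_{k+1})$. Define
$$f(y\mid x)=\sum_{k=1}^Kf_k(x)\,\chi\Big(\frac{y-x^T\beta(\tau_k)}\epsilon\Big)+\sum_{k=0}^K\Big\{\tau_{k+1}-\tau_k-\epsilon\,\frac{f_k(x)+f_{k+1}(x)}2\Big\}\chi_k(y).$$
For small $\epsilon$ this is a smooth density. It has mass $\tau_k$ to the left of $x^T\beta(\tau_k)$, and takes the value $f_k(x)$ at that point. ∎

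### S5. Proof of Theorem 2

Let $\theta=(1-\gamma)\log2$, define $\sigma>0$ by $\cosh\theta=1+5\sigma^2/8$, and put $\nu=5+\sigma^2$. Apply Lemma 2 to (4.1) and (4.2). Then $J_k=\Sigma$ is a fixed positive definite matrix. Let $e$ select the coefficient of $u_0$, and take $m=1$.

The four covariates are centered, so the intercept coordinates of $g$ vanish. Write $b_i$ for the value of $g$ on the $i$th $u$-block, and $\zeta_i$ for its value on the $i$th $z$-block. Testing (2.3) against the $z$-blocks gives $\zeta_i=-(2b_i+b_{i+1})/\nu$. Testing it against the $u$-blocks gives
$$|D_i|(b_i+2\zeta_i)+|D_{i-1}|(b_i+\zeta_{i-1})=1\{i=0\}\quad(0\le i\le N+1),$$
where terms with an empty segment are omitted. In terms of $A_i=2^ib_i$, these equations are
$$\begin{aligned}(1+\sigma^2)A_0-A_1&=\nu,\\ A_{i-1}+A_{i+1}&=2\cosh(\theta)\,A_i\quad(1\le i\le N),\\ A_N&=(1+\sigma^2/4)A_{N+1}.\end{aligned}$$
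The last two lines give
$$A_{N+1-l}=A_{N+1}(\cosh l\theta+s\sinh l\theta),\qquad s=\frac{1+\sigma^2/4-\cosh\theta}{\sinh\theta}\in(-1,0).$$
The factor in parentheses is positive and of order $\exp(l\theta)$. It is convex in $l$ and increases from $l=0$ to $l=1$, so it is increasing over the integers $l\ge0$. Hence $0<A_1/A_0<1$, and the first equation gives $\nu/(1+\sigma^2)\le A_0\le\nu/\sigma^2$.

It follows that $b_i>0$ and $4^ib_i\asymp2^i\exp(-i\theta)=2^{\gamma i}$. Since $|\zeta_i|\le b_i+b_{i+1}$,
$$\sum_k\|g_k\|\asymp\sum_{i=0}^N4^i(b_i+b_{i+1})\asymp2^{\gamma N}\asymp K^{\gamma/2}.$$
The $u$-coordinates of every $g_k$ are positive, so $\|\sum_k\tau_kg_k\|$ has the same order. Lemma 1 gives $V\asymp K^\gamma$. Consequently,
$$|\psi|\le C\sum_k\|g_k\|\le C\sqrt V.\tag{S.7}$$
As $q=5$, Condition 3 holds when $K=o(\sqrt n)$. Proposition 1, (S.7) and Lindeberg's theorem give the normal limit. ∎

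### S6. Proof of Theorem 3

Choose an integer $H\ge4$ such that $2\log(H/3)/\log(H^2+3)\ge\gamma$. Put $\nu=H^2+2$ and $K=(\nu+1)^N$. Divide $\{1,\dots,K\}$ repeatedly into $\nu+1$ equal intervals. Each level $m$ then lies in a chain $\{m\}=I_0\subset I_1\subset\dots\subset I_N$. Put $D_0=I_0$ and $D_i=I_i\setminus I_{i-1}$.

For each $m$, introduce an independent group of covariates
$$u_0,\dots,u_N,\qquad z_i=Hu_i+u_{i+1}+\xi_i\quad(0\le i<N),$$
where all the $u_i$ and $\xi_i$ are independent random signs. Give $u_i$ the block $I_i$. Give $z_i$ the one or two intervals that make up $D_i$ as its blocks. Then $d_0=O(K\log K)$.

The linear map $(u,\xi)\mapsto(u,z)$ and its inverse have norms at most $H+2$. The eigenvalues of $\Sigma$ therefore lie in $[(H+2)^{-2},(H+2)^2]$, and Lemma 2 gives a homogeneous family.

Now let positive weights be given. Start from $\{1,\dots,K\}$ and pass repeatedly to a subinterval of least total weight. This leads to a level $m$. Let $W_i$ and $L_i$ be the total weights of its sets $I_i$ and $D_i$, with $W_{-1}=L_{-1}=0$. Then $W_i\ge(\nu+1)W_{i-1}$, so $L_i\ge\nu W_{i-1}$.

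Let $e$ select $u_0$ in the group of $m$. Since $\Sigma$ is block diagonal, $g$ vanishes outside this group. Let $b_i$ be its value on the block of $u_i$. By (2.3), its value on each block of $z_i$ is $\zeta_i=-(Hb_i+b_{i+1})/\nu$, and
$$W_ib_i+HL_i\zeta_i+L_{i-1}\zeta_{i-1}=1\{i=0\}\quad(0\le i\le N),$$
with $\zeta_{-1}=\zeta_N=0$.

After substituting for $\zeta$, the matrix of this system in $b$ is a Schur complement of a positive definite matrix, and its off-diagonal entries are non-positive. Its inverse is therefore entrywise non-negative, so $b_i\ge0$ for all $i$. For $0\le i<N$ the equation reads
$$\Big(\frac{2L_i}\nu+W_{i-1}-\frac{L_{i-1}}\nu\Big)b_i=1\{i=0\}+\frac H\nu(L_ib_{i+1}+L_{i-1}b_{i-1}).$$
The factor on the left is at most $3L_i/\nu$. Thus $L_0b_0\ge\nu/3\ge1$, and $L_ib_i\ge(H/3)L_{i-1}b_{i-1}$ for $1\le i<N$.

The $u_{N-1}$-coordinate of $\sum_k\tau_k\omega_kg_k$ is consequently at least $W_{N-1}b_{N-1}/4\ge(H/3)^{N-1}/4$. Lemma 1 gives $V(m,e)\ge c(H/3)^{2N}\ge cK^\gamma$, with $c$ independent of the weights. ∎

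### S7. Proof of Theorem 4

*Part (a).* For each block $(j,I)$, apply Proposition 1 with $e=e_j$ and some $m\in I$. By Theorem 1(a), the linear term has variance at most $CK^{\alpha(\kappa)}$, and the squared remainder is at most $Cr_n^2K^{\alpha(\kappa)}$. Summing over the $d_0$ blocks gives the first rate.

For the second rate, apply Proposition 1 to the larger space obtained by cutting every block into singletons. The minimizer over this space consists of the separate fits. Each corresponding $g$ has a single non-zero column, of norm at most $1/\lambda$. Hence $\sqrt n$ times the error of a block average is a centered term with variance at most $C$, plus a remainder of at most $Cr_n$. Summing over the blocks completes the proof.

*Part (b).* Fix $\gamma'\in(\gamma,1)$. Let $K=K_n\to\infty$ have the form in Theorem 2, with $K\le n^{1/9}$. Take $K$ independent copies of the covariates (4.1) for the exponent $\gamma'$, give each copy the blocks (4.2), and apply Lemma 2. Then $q=4K+1$ and $d_0\asymp K\log K$, and Condition 3 holds.

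Since $\Sigma$ is block diagonal, the calculation in S5 applies to each copy. Let $\psi_l$ be the influence function for the coefficient of $u_0$ in copy $l$ at the first level. Its variance is $V\asymp K^{\gamma'}$. Put $Z_l=(nV)^{-1/2}\sum_i\psi_l(x_i,y_i)$.

The indicators in $\psi_l$ are functions of $F(y\mid x)$, which is uniform and independent of $x$. The copies are independent and centered, so the $\psi_l$ are uncorrelated. By (S.7),
$$\mathbb EZ_l^2=1,\qquad\mathrm{Var}(Z_l^2)\le C,\qquad|\mathrm{Cov}(Z_l^2,Z_{l'}^2)|\le C/n\quad(l\ne l').$$
Hence $K^{-1}\sum_lZ_l^2\to1$ in probability. By Proposition 1 and (S.7), with probability tending to one,
$$\|\hat\beta^{(1)}-\beta(\tau_1)\|^2\ge\frac{KV}{2n}\ge\frac{d_0^{1+\gamma}}n.$$
The coefficients in $T^{(1)}$ belong to distinct blocks, so (5.1) follows.

It remains to check the hypotheses of PHZ. Add independent random signs with zero coefficients until there are $p=n^2$ covariates. The maximal sparsity is $s_0=3K+1$. Their conditions are verified as follows.

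- *Condition 1* holds by Lemma 2. *Condition 3* holds because $K\log n=o(n)$. *Condition 4* concerns only the choice of tuning parameters.

- *Condition 5* holds because all non-zero coefficients and non-zero adjacent differences are at least $cK^{-3}$, the spacing is of order $1/K$, and $K^7\log n=o(n)$.

- *Condition 6(a)* holds because the covariates are bounded and $d_0s_0^3(\log n)^6=O(K^4(\log n)^7)=o(n)$.

- *The restricted eigenvalue, restricted nonlinear impact and sparse eigenvalue conditions* involve only vectors with $\|\delta\|_1^2\le CK\|\delta\|^2$. By Hoeffding's inequality, with probability tending to one all mixed sample moments of $x$ of order at most four are within $C(\log n/n)^{1/2}$ of their means. As $K^2(\log n/n)^{1/2}\to0$, the second and fourth sample moments of $x^T\delta/\|\delta\|$ are then uniformly within $o(1)$ of their means. Also, $x^T\delta$ is a constant plus a linear combination of independent signs. Thus $\mathbb E(x^T\delta)^2\asymp\|\delta\|^2$ and $\mathbb E(x^T\delta)^4\le C\|\delta\|^4$. The Cauchy–Schwarz inequality bounds the third absolute moment, and all three conditions follow with uniform constants.

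Normalizing the columns to length $\sqrt n$ rescales the coefficients and their estimates by factors bounded above and below. This does not affect (5.1), since $\gamma'>\gamma$.

Finally, the conditional probability of (5.1) given the design tends to one in probability. We can therefore fix a sequence of designs on which all the conditions above hold and this conditional probability tends to one. ∎

## References

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Annals of Statistics* **42**, 1564–1597.

Crouzeix, M. and Thomée, V. (1987). The stability in $L_p$ and $W^1_p$ of the $L_2$-projection onto finite element function spaces. *Mathematics of Computation* **48**, 521–532.

De Giorgi, E. (1968). Un esempio di estremali discontinue per un problema variazionale di tipo ellittico. *Bollettino dell'Unione Matematica Italiana* (4) **1**, 135–137.

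Dimitriadis, T., Fissler, T. and Ziegel, J. F. (2020). The efficiency gap. arXiv:2010.14146.

Henmi, M. and Eguchi, S. (2004). A paradox concerning nuisance parameters and projected estimating functions. *Biometrika* **91**, 929–941.

Jiang, L., Bondell, H. D. and Wang, H. J. (2014). Interquantile shrinkage and variable selection in quantile regression. *Computational Statistics and Data Analysis* **69**, 208–219.

Jiang, L., Wang, H. J. and Bondell, H. D. (2013). Interquantile shrinkage in regression models. *Journal of Computational and Graphical Statistics* **22**, 970–986.

Koenker, R. (1984). A note on L-estimates for linear models. *Statistics and Probability Letters* **2**, 323–325.

Kohns, D. and Szendrei, T. (2025). Joint quantile shrinkage: A state-space approach toward non-crossing Bayesian quantile models. arXiv:2506.13257.

Koshelev, A. (1995). *Regularity Problem for Quasilinear Elliptic and Parabolic Systems*. Lecture Notes in Mathematics **1614**. Springer, Berlin.

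Muckenhoupt, B. (1972). Weighted norm inequalities for the Hardy maximal function. *Transactions of the American Mathematical Society* **165**, 207–226.

Park, S., He, X. and Zhou, S. (2017). Dantzig-type penalization for multiple quantile regression with high dimensional covariates. *Statistica Sinica* **27**, 1619–1638.

Shadrin, A. Yu. (2001). The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: A proof of de Boor's conjecture. *Acta Mathematica* **187**, 59–137.

Xu, L., Reid, N. and Xu, X. (2024). A note on information bias and efficiency of composite likelihood. *Statistica Sinica* **34**, 523–526.

Zhao, Z. and Xiao, Z. (2014). Efficient regressions via optimally combining quantile information. *Econometric Theory* **30**, 1272–1314.

Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. *Annals of Statistics* **36**, 1108–1126.
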